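# Divergent Peaks in the Spectra of Small-World Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the limiting spectrum of a ring with unit couplings to which Poissonian short-cuts of mean coordination $c>0$ and fixed strength $J>0$ are added. Numerical spectra of this system show peaks on many scales, and we ask which of them are infinitely high. For both the adjacency matrix and the graph Laplacian we prove that the limiting spectral measure is absolutely continuous. We attach to every energy an exponent $\alpha$, defined through the bound states of finitely many short-cuts. Where $\alpha>1$ the density is locally bounded. Where $\alpha\le1$ the density regularised at scale $\varepsilon$ equals $\varepsilon^{\alpha-1+o(1)}$. It follows that the adjacency density is locally bounded for $J<2\sinh 2c$ and has power-law divergences for $J>2\sinh 2c$, infinitely many of them if $J>2\sinh 3c$. For the Laplacian the same holds with $\sinh 2c$ and $\sinh 3c$. Boundedness in the borderline case $\alpha=1$ is left open.

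## 1 Introduction

Random short-cuts change the spectrum of a ring in two ways. They round off the van Hove singularities at the band edges, and they create peaks outside the band [1, 2, 3]. Kühn and van Mourik [4] solved the self-consistency equations of such systems numerically for short-cuts of strength $J$. As $J$ grows, their peaks acquire sub-peaks. For the Laplacian they checked by diagonalisation that a part of the spectrum which looks like noise is real fine structure. A computation at finite resolution cannot tell whether these peaks have finite height, or whether there is a density at all.

Rigorous results on sparse spectra have mostly concerned other questions. The limiting measure exists [5, 6]. For adjacency operators of unimodular trees covered by an invariant family of lines it has no atoms [7], and the method behind this has been strengthened to give logarithmic moduli of continuity [8]. Absolutely continuous components were found for Galton–Watson trees of large mean degree in [9]. Bordiga, Cipolloni and Salvi [10] recently obtained them for the averaged measure throughout the supercritical regime, using Li's Fourier decay theorem [11] to bound the density from below at almost every energy. Peaks caused by attached finite graphs are analysed in [12]. For the Anderson–Bernoulli chain, Halperin's argument [13] bounds the Hölder exponent of the integrated density of states from above, and at strong disorder the density of states has a singular component [14]. None of these results gives upper bounds on the small-world density.

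The present paper has two aims: (i) to determine the growth exponent of the regularised small-world density at *every* energy, and (ii) to find the coupling strength at which divergences first appear. The answer is that a Halperin-type mechanism is exact in this system, and that nothing else produces a power-law divergence.

Sect. 2 defines the ensemble and states the main theorem. Sect. 3 proves estimates for the cavity distributions which are uniform up to the real axis. Sect. 4 locates their singularities and completes the proof. Sect. 5 derives the thresholds and evaluates the exponents for the parameters of [4]. Sect. 6 concludes.

## 2 Small-World Networks

### 2.1 The Ensemble and Its Bound States

Take a ring of $n$ sites and join each pair of sites by a short-cut with probability $c/n$. We consider

$$H=A_{\rm ring}+J\,(A_{\rm sc}-\tau D_{\rm sc}),\qquad c>0,\quad J>0,\quad \tau\in\{0,1\},$$

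where $A_{\rm sc}$ and $D_{\rm sc}$ are the adjacency and degree matrices of the short-cuts. For $\tau=0$ this is the weighted adjacency matrix. For $\tau=1$ the graph Laplacian of [4] is $H-2$.

The local limit is a tree made of *lines*, that is, copies of $\mathbb Z$. The root $o$ lies on a line, and every vertex carries an independent Poisson$(c)$ number of short-cuts to new lines. On this tree $H$ is almost surely essentially self-adjoint, and the mean eigenvalue distributions converge to the averaged spectral measure $\mu$ at $o$ [5, 6]. The regularised density is

$$\rho_\varepsilon(E)=\frac1\pi\int\frac{\varepsilon\,d\mu(x)}{(x-E)^2+\varepsilon^2}.$$

A *motif* is a tree made of finitely many lines joined by short-cuts. It ends in finitely many *rays*, which are half-lines free of short-cuts. For $|E|>2$ define $\kappa>1$ by $\kappa+\kappa^{-1}=|E|$. On each ray, a square-summable eigenfunction of $H$ with eigenvalue $E$ either vanishes or decays exactly like $\kappa^{-j}$. In the second case we call the ray *active*.

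Let $\ell(E)$ be the least number of active rays of such an eigenfunction, over all motifs, with $\ell(E)=\infty$ if there is none. Put

$$a(E)=\frac{c}{2\ln\kappa},\qquad \alpha(E)=\ell(E)\,a(E).\tag{1}$$

For $|E|\le2$ put $\kappa=1$ and $a=\alpha=\infty$. There are countably many motifs, so $\alpha$ is finite only on a countable set.

**Theorem 1.** *Let $c,J>0$, $\tau\in\{0,1\}$ and $E_0\in\mathbb R$.*

*(i) If $\alpha(E_0)>1$, then $\rho_\varepsilon(E)$ is bounded uniformly in $\varepsilon>0$ and in $E$ near $E_0$.*

*(ii) If $\alpha=\alpha(E_0)\le1$ and $s<\alpha$, there are a constant $C$ and a neighbourhood of $E_0$ such that, for $E$ in it and $0<\varepsilon\le1$,*

$$\rho_\varepsilon(E)\le C\varepsilon^{s-1},\qquad \rho_\varepsilon(E_0)\ge C^{-1}\varepsilon^{\alpha-1}.$$

*Moreover $\mu([E_0-r,E_0+r])=r^{\alpha+o(1)}$ as $r\to0$.*

*(iii) The measure $\mu$ is absolutely continuous.*

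The exponent has a simple meaning. To keep a bound state within $\varepsilon$ of $E_0$, one clears each active ray of short-cuts over a length $\ln(1/\varepsilon)/(2\ln\kappa)$. This has probability $\varepsilon^{a}$ per ray. The work lies in the upper bounds.

### 2.2 Self-Consistency Equations

Let $z=E+i\varepsilon$. The Schur complement formula gives $(H-z)^{-1}_{oo}=-1/\mathsf W$, where

$$\mathsf W= z+\mathsf V+\mathsf X_1+\mathsf X_2,\qquad \mathsf X\overset d=\frac{-1}{z+\mathsf V+\mathsf X_1},\qquad \mathsf V=\sum_{i=1}^N\mathsf U_i,\qquad \mathsf U\overset d=h(\mathsf W),\tag{2}$$

and $h(w)=\tau J-J^2/(w+\tau J)$. Here $N$ is Poisson$(c)$, $\mathsf X$ is the self-energy from a ring edge, and $\mathsf U$ is that from a short-cut. Indices and primes denote independent copies.

We now make these equations real, using the invariance of Cauchy laws that underlies Lloyd's model [15]. For $\operatorname{Im}w>0$ let $P_w$ be the Cauchy law with centre $\operatorname{Re}w$ and width $\operatorname{Im}w$. Then $P_w*P_{w'}=P_{w+w'}$, and $g_*P_w=P_{g(w)}$ for $g\in SL_2(\mathbb R)$ acting by Möbius maps. So real variables $X,U,W$ with laws $\nu_X=\mathbb EP_{\mathsf X}$, $\nu_U=\mathbb EP_{\mathsf U}$, $\nu_W=\mathbb EP_{\mathsf W}$ satisfy

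$$X\overset d=M_B(X_1),\qquad W\overset d=B+X_1+X_2,\qquad U\overset d=h(W),\qquad B=\zeta+\sum_{i=1}^NU_i,\tag{3}$$

where $\zeta\sim P_z$ and $M_b=\begin{pmatrix}0&-1\\1&b\end{pmatrix}$, so that $M_b(x)=-1/(b+x)$.

The density of $W$ at $0$ is $\rho_\varepsilon(E)$. Since $\operatorname{Im}\mathsf W\ge\varepsilon$, the density is at least a quarter of this on $[-\varepsilon,\varepsilon]$. Hence

$$\rho_\varepsilon(E)\le2\varepsilon^{-1}\Pr(|W|\le\varepsilon).\tag{4}$$

For the upper bounds it suffices to show that every sequence $z\to E_0$ has a subsequence along which $\varepsilon^{1-s}\rho_\varepsilon(E)$ is bounded, with $s=1$ in case (i). **We fix such a sequence until the end of Sect. 4.2.** "Bounded" means bounded along a tail of it, and all constants are uniform in this sense. We write $M=M_{E_0}$, and evaluate $\kappa,a,\alpha$ at $E_0$.

### 2.3 Norms

Put $\langle x\rangle=(1+x^2)^{1/2}$. We view $\bar{\mathbb R}=\mathbb R\cup\{\infty\}$ as a circle with chordal distance $d(x,y)=|x-y|/(\langle x\rangle\langle y\rangle)$. The map $x\mapsto-1/x$ is an isometry. The derivative $g^\sharp$ of $g\in SL_2(\mathbb R)$ in this metric satisfies $g^\sharp\ge\|g\|^{-2}$ and $d(gx,gy)^2=g^\sharp(x)g^\sharp(y)d(x,y)^2$.

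For a positive measure $\sigma$ and $0\le s\le1$, let $|\sigma|_s$ be the $L^{1/(1-s)}(dx)$ norm of its density. With $0<\gamma\le1/4$, put

$$\|\sigma\|_s=\big|\langle x\rangle^{2s}\sigma\big|_s,\qquad [\sigma]^2=\iint d(x,y)^{-\gamma}\,d\sigma(x)\,d\sigma(y).$$

The first is the $L^{1/(1-s)}$ norm of the density relative to arc length. The second is a Riesz energy. All three norms are monotone in $\sigma$ and obey Minkowski's inequality. If $g^\sharp\ge\theta$ on a set carrying $\sigma$, then

$$\|g_*\sigma\|_s\le\theta^{-s}\|\sigma\|_s,\qquad [g_*\sigma]\le\theta^{-\gamma/2}[\sigma].\tag{5}$$

Young's inequality reads

$$|\sigma*\sigma'|_{s+s'}\le|\sigma|_s\,|\sigma'|_{s'}\qquad(s+s'\le1).\tag{6}$$

For each fixed $z$ all these norms of $\nu_X$ are finite. Indeed $\|P_w\|_1\le C(1+|w|^2)/\operatorname{Im}w$, and this is integrable for $w=z+\mathsf V+\mathsf X_1$.

Convolution does not smooth near $\infty$, so there we need a separate rule. Fix $R_0=2+J+J^2+|E_0|$. Let $S$ be $B+X_1$ or $W$, regarded as a sum of the terms $\zeta,U_i,X_j$. Call a term $A$ *dominant* if no other term exceeds $\max(|A|,R_0)$ in modulus. In that case $\langle S\rangle\le(N+3)\langle R_0\rangle\langle A\rangle$, and (5) gives:

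**(D)** Condition on $N$ and on all terms except $A$. On an event where $A$ is dominant, the law of $S$ has norm at most $C(N+3)^2$ times that of the law of $A$ on this event. This holds for $\|\cdot\|_s$ and for $[\,\cdot\,]$, with $C$ depending only on $R_0$.

By the choice of $R_0$, the law of $\zeta$ restricted to $|\zeta|>R_0$ has bounded norms. Also $|h(w)|>R_0$ forces $|w|\le1+J$.

## 3 Regularity of the Cavity Distributions

### 3.1 Tightness

We must first exclude that the self-energies escape to infinity as $z\to E_0$. We use the Bethe free energy, a tree version of the Thouless formula (compare [17]). Controlling ratios of imaginary parts through a Lyapunov exponent is an idea of Aizenman, Sims and Warzel [16].

**Lemma 1.** *Along a subsequence, $B$ converges in law to a finite, non-constant random variable.*

*Proof.* Put $\mathsf Y=-1/(\mathsf W+\tau J)$, so that $\mathsf U=\tau J+J^2\mathsf Y$, and let

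$$F=\mathbb E\ln|\mathsf W|-\mathbb E\ln|1-\mathsf X\mathsf X_2|-\frac c2\,\mathbb E\ln|1-J^2\mathsf Y\mathsf Y'|.$$

With $\mathsf X=-1/(z+\mathsf V+\mathsf X_1)$ we have $1-\mathsf X\mathsf X_2=-\mathsf X\mathsf W$. Likewise $1-J^2\mathsf Y\mathsf Y'=-\mathsf Y(\mathsf W+\mathsf U')$. By symmetry and the Mecke formula for Poisson sums, the $z$-derivatives of the three expected complex logarithms are

$$\mathbb E\frac{1+2\dot{\mathsf X}_2}{\mathsf W}+c\,\mathbb E\frac{\dot{\mathsf U}'}{\mathsf W+\mathsf U'},\qquad 2\,\mathbb E\frac{\dot{\mathsf X}_2}{\mathsf W},\qquad 2\,\mathbb E\frac{\dot{\mathsf U}'}{\mathsf W+\mathsf U'}.$$

The resolvent bounds at $\varepsilon>0$ justify the differentiation. Only $\mathbb E(1/\mathsf W)$ survives, so $\partial_\varepsilon F=\pi\rho_\varepsilon>0$. Thus $F(E+i\varepsilon)\le F(E+i)\le C$.

Write $x,u,v,w$ for the imaginary parts of $\mathsf X,\mathsf U,\mathsf V,\mathsf W$, and put $w_0=\varepsilon+x_1+x_2=w-v$. The first two terms of $F$ add up to $-\mathbb E\ln|\mathsf X|$. Since $x=|\mathsf X|^2(\varepsilon+v+x_1)$ has the law of $x_1$,

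$$-2\,\mathbb E\ln|\mathsf X|=\mathbb E\ln\Big(1+\frac{\varepsilon+v}{x_1}\Big)\ge\mathbb E\ln\frac w{w_0}.$$

Next, $u=J^2|\mathsf Y|^2w$, so $|J^2\mathsf Y\mathsf Y'|^2=(u'/w)(u/w')$. By the Cauchy–Schwarz inequality,

$$\Delta:=\tfrac12\ln(1+u'/w)+\tfrac12\ln(1+u/w')-\ln|1-J^2\mathsf Y\mathsf Y'|\ge0 .$$

The Mecke formula gives $c\,\mathbb E\ln(1+u'/w)=-\mathbb E\sum_i\ln(1-u_i/w)$. Altogether

$$C\ge2F\ge c\,\mathbb E\Delta+\mathbb E\ln\frac{\prod_i(1-u_i/w)}{1-\sum_iu_i/w}.\tag{7}$$

The last integrand is non-negative. For $N=2$ it is at least $\ln\big(\min(u_1,u_2)/(2w_0)\big)$.

Suppose $\Pr(J|\mathsf Y|>R)=2p>0$, with $R\ge2$. On this event $u>R^2w_0$. Choose $\theta$ with $\Pr(w_0<\theta)\le p\le\Pr(w_0\le\theta)$. Then $\Pr(u>R^2\theta)\ge p$. In (7) the variables $u_1,u_2,w_0$ are independent, so

$$\Pr(N=2)\,p^3\ln(R^2/2)\le C.$$

Hence $\mathsf U$ and $U$ are tight. Along a subsequence $U$ converges in law, and $B$ converges to $E_0$ plus a compound Poisson variable.

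This limit is constant only if $\mathsf U\to0$ in probability. For $\tau=1$ that would give $J\mathsf Y\to-1$ and $\mathbb E\Delta\to\infty$, contradicting (7). For $\tau=0$ it would give $\mathsf V\to0$ and $\mathsf W\to\infty$. Then $\mathsf X\to\infty$ in probability, whereas (2) would give $\mathsf X\to0$. ∎

We pass to this subsequence. We shall use two classical facts [18, Part A, Chs. II–III] about $g=M_{b_1}\cdots M_{b_n}$ with $b_j$ real, i.i.d. and non-constant. Such matrices generate a non-compact, strongly irreducible group.

**(F1)** Almost surely $\|g\|\to\infty$, and the direction $p(g)\in\bar{\mathbb R}$ of the major axis of the image of the unit disc converges. The limit has a non-atomic law. The same holds for products of the inverse matrices. No moment condition is needed.

**(F2)** If $\mathbb E\ln\langle b_1\rangle<\infty$, then $n^{-1}\mathbb E\ln\|\xi g\|$ tends to a positive limit, uniformly in unit row vectors $\xi$.

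### 3.2 Hölder Continuity

Energy estimates are a known route to Hölder continuity of stationary measures [19]. They assume a moment of $B$, which here has to be proved at the same time.

**Lemma 2.** *There is $\gamma>0$ such that $\Pr(d(X,x)\le r)\le Cr^\gamma$ for all $x,r$, and $\mathbb E\langle X\rangle^\gamma+\mathbb E\langle B\rangle^\gamma\le C$.*

*Proof.* By (F1) and Lemma 1 we can fix $\delta\in(0,1)$ and then $n$ so that, for $g=M_{B_1}\cdots M_{B_n}$ and every $x$, each of the events

$$\|g\|<1/\delta,\qquad d(p(g),x)\le3\delta,\qquad d(p(g^{-1}),x)\le3\delta$$

has probability at most $1/100$. Define $\mathcal P\sigma=\mathbb E[(M_B)_*\sigma;\,|B|\le R]$. For given $R$, take $\gamma$ so small that $(1+R)^{n\gamma}\le2$. A product of at most $n$ of the maps occurring in $\mathcal P$ then at most doubles $[\,\cdot\,]$.

Let $\sigma$ have mass at most one, and split $\mathcal P^n\sigma$ into three parts.

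- The part with $\|g\|<1/\delta$ has norm at most $[\sigma]/50$.
- The part coming from points within $\delta$ of $p(g^{-1})$ has squared norm at most $4[\sigma]^2/100$, by Jensen's inequality and Fubini's theorem.
- The rest is mapped to within $\delta$ of $p(g)$. Expand its squared norm using two independent copies $g,g'$. Except with probability $1/100$ the two images are $\delta$ apart. So the squared norm is at most $4[\sigma]^2/100+1/\delta$.

Therefore

$$[\mathcal P^n\sigma]\le\tfrac12[\sigma]+C.\tag{8}$$

Write $\nu_X=\mathcal P\nu_X+\beta$, $K=[\nu_X]$ and $t=\Pr(|B|>R)$. Iterating $n$ times and using (8) gives $K\le4n[\beta]+C$. In $B+X_1$, either $X_1$ is dominant, or one of $\zeta,U_i$ is dominant and exceeds $R_0$ in modulus. Hence (D) gives

$$[\beta]\le C_1(t^{1/2}K+K_\infty+1),\qquad K_\infty=[\nu_U1_{|u|>R_0}].$$

The constants $C_1,C_2,C_3$ in this proof depend only on $c,J,E_0$.

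Let $[\,\cdot\,]_{\rm e}\le[\,\cdot\,]$ be the norm with kernel $|x-y|^{-\gamma}$, which is translation invariant. By the choice of $R_0$,

$$K_\infty\le C_2[\nu_W]_{\rm e}\le C_2[\nu_X*\nu_X]_{\rm e}.$$

Split one factor $\nu_X$ into $\mathcal P^{mn}\nu_X$ and a remainder of mass at most $mnt$. By (8), $[\nu_X*\nu_X]_{\rm e}\le(2^{-m}+mnt)K+C$. Thus

$$K\le C_3\,n\,(t^{1/2}+2^{-m}+mnt)\,K+C .$$

Choose $m$, and then $R$ by tightness, so that the coefficient of $K$ is below $1/2$. Then $K$ and $K_\infty$ are bounded. This gives $\Pr(d(X,x)\le r)\le Cr^{\gamma/2}$ and $\Pr(|U|>y)\le Cy^{-\gamma/2}$. Decreasing $\gamma$ proves the lemma. ∎

### 3.3 Fourier Decay

For one fixed law of $B$, polynomial Fourier decay is the subject of [11], and convolution is used in [10] to turn such decay into densities. We need uniformity in $z$, and obtain it directly from the branching of the tree. Linearising in many small independent pieces is close in spirit to [20].

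**Lemma 3.** *There is $\gamma'>0$ with $|\mathbb Ee^{itU}|\le C|t|^{-\gamma'}$. Consequently there is $N_0$ such that a sum of $N_0$ or more copies of $U$ has a bounded density.*

*Proof.* For $g\in SL_2(\mathbb R)$ let $\Lambda(g)=\operatorname{Im}g(i)$, the inverse squared norm of the bottom row of $g$. Then $g(X)=\operatorname{Re}g(i)+\Lambda(g)Z$, where $Z$ is the image of $X$ under an isometry of $d$. By stationarity, $g(X)$ has the law of $gM_{B_1}\cdots M_{B_j}(X)$. This remains true when $j$ is a finite stopping time.

*Step 1: stopping at a given scale.* By (F2), Lemma 1 and the moment bound of Lemma 2, there is a block length for which each block of factors $M_B$ raises $-\ln\Lambda$ by at least $2$ in conditional mean. The increments have uniform exponential tails. So they keep conditional mean at least $1$ when truncated above at a suitable constant $C$.

Start from $\Lambda(g)\ge r$ and stop at the first block with $\Lambda\le r$. By optional stopping for the truncated increments, the expected remaining number of blocks from $\ln(\Lambda/r)\in(j,j+1]$ is at most $j+1+C$. This also bounds the expected number of visits to that interval. The stopped value therefore satisfies

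$$\Pr(\Lambda<re^{-y})\le\sum_{j\ge0}(j+1+C)\,Ce^{-\gamma(j+y)/2}\le C'e^{-\gamma y/2}.\tag{9}$$

*Step 2: a uniform gap.* There is $p>0$ such that

$$|\mathbb Ee^{ig(X)}|\le1-p\qquad\text{whenever }\Lambda(g)\ge1.\tag{10}$$

By (9) with $r=1$, it suffices to prove such a bound for $\Lambda(g)\in[e^{-y},1]$, with $y$ large and fixed. By Lemma 2, $Z$ lies in a fixed interval with probability at least $3/4$. In that interval, $\Lambda Z$ is within $\delta$ of a given coset of $2\pi\mathbb Z$ only on boundedly many intervals of length $2\delta e^y$. For small $\delta$ these have total probability at most $1/4$. This proves (10).

*Step 3: many independent pieces.* Let $t$ be large and $n=\lfloor\theta\ln t\rfloor$, with $\theta>0$ small. Call an event negligible if its probability is at most a constant times a negative power of $t$. By (3),

$$U\overset d=g_0M_{B_1}\cdots M_{B_n}(X),\qquad g_0(x)=h(B_0+X'+x),\qquad \mathbb E\|g_0\|^\gamma\le C.$$

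Let $I$ be the set of $j\in\{1,\dots,n\}$ for which $B_j$ contains a short-cut term. Up to a negligible event, $|I|\ge(1-e^{-c})n/2$.

For $j\in I$, expand the first short-cut term of $B_j$ in the same way, and stop as in Step 1 with $r=t^{-0.8}$. This gives $B_j=B_j^0+\Lambda_jZ_j$, where $Z_j$ is an isometric image of a fresh copy of $X$. For $j\notin I$ put $B^0_j=B_j$. Let $\mathcal F$ be generated by everything except these fresh copies. Up to a negligible event,

$$t^{-0.9}\le\Lambda_j\le t^{-0.8},\qquad |Z_j|\le t^{0.01},\qquad \Pi:=\|g_0\|\prod_j(2+|B_j^0|)\le t^{0.01}.$$

The first two bounds follow from (9) and Lemma 2. The last follows for small $\theta$ from Markov's inequality, since $\|g_0\|\prod_j(3+|B_j|)$ has $\gamma$-th moment at most $C^{n+1}$.

Let $\xi=(X,1)^T/\langle X\rangle$ and $(P,Q)^T=g_0M_{b_1}\cdots M_{b_n}\xi$. Let $q_j$ be the second component of $M_{b_{j+1}}\cdots M_{b_n}\xi$. Then $\partial(P/Q)/\partial b_j=q_j^2/Q^2$.

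At $b=B^0$, both $Q$ and $q_j$ are linear forms in $\xi$. Their coefficients are independent of $X$ and have norm in $[1/\Pi,\Pi]$. By Lemma 2, all these forms exceed $t^{-0.02}$ in modulus, up to a negligible event. The $\mathcal F$-measurable derivatives $w_j=q_j^2/Q^2$ at $B^0$ are then at least $t^{-0.06}$.

On the box $|b_j-B_j^0|\le t^{-0.79}$, the polynomials $P,Q$ and their partial derivatives are bounded by $\Pi$, and $|Q|\ge t^{-0.02}/2$. So the second derivatives of $P/Q$ are $O(t^{0.09})$, and

$$U=(P/Q)(B^0)+\sum_{j\in I}w_j\Lambda_jZ_j+O(n^2t^{-1.49})$$

outside a negligible event. Given $\mathcal F$, the $Z_j$ are independent. On the $\mathcal F$-measurable event where the bounds on $|I|,\Lambda_j,w_j$ hold, we have $tw_j\Lambda_j\ge1$. There (10) bounds the conditional characteristic function of the linear part by $(1-p)^{|I|}$, which is at most a constant times a negative power of $t$.

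The last assertion follows by Fourier inversion, with $N_0\gamma'>1$. ∎

### 3.4 Integrability

**Lemma 4.** *The norms $\|\nu_X\|_s$ and $\|\nu_U\|_s$ are bounded for every $s<\min(a,1)$.*

*Proof. Small $s$.* Given $N\ge N_0$, the sum $B+X_1$ has a bounded density and a bounded $\gamma$-th moment. Its law therefore has bounded norm $\|\cdot\|_s$ for small $s$. Expand $X$ up to the first site with $N\ge N_0$. By (5),

$$\|\nu_X\|_s\le C\sum_{j\ge0}\mathbb E\big[(1+|B|)^{2s};\,N<N_0\big]^j .$$

For small $s$, Hölder's inequality keeps the expectation uniformly below one. Also $\|\nu_U\|_s\le\mathbb E\|g_0\|^{2s}\,\|\nu_X\|_s$.

*Doubling.* It remains to pass from $s/2$ to $s<\min(a,1)$. By (6), $|\nu_W|_s$ is bounded, also conditionally on $N$. Hence

$$\|\nu_U1_{|u|>R_0}\|_s\le C.\tag{11}$$

Take $\delta\le1$ and $R'\ge R\ge R_0$. Call a step $M_B$ *bare* if $N=0$ and $|\zeta-E_0|\le\delta$. Call it *moderate* if $N\ge1$ and $|B|\le R$, and *rare* otherwise. Set

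$$\mathcal L\sigma=\mathbb E[(M_B)_*\sigma;\ \text{bare}]+\mathbb E[(M_B)_*(\sigma1_{|x|>R'});\ \text{moderate}],$$

and write $\nu_X=\mathcal L\nu_X+\beta$. By (5), $\|\mathcal L\|\le C_0:=(2+|E_0|)^2+4$. There are three contributions to $\beta$.

- All terms of $B+X_1$ are at most $R'$ in modulus. Then $|B+X_1|\le(N+2)R'$. If $N\ge1$, apply (6) to $X_1$ and $U_1$. If $N=0$, use that $\zeta$ has bounded density on $|\zeta-E_0|>\delta$. This contribution is bounded.
- The largest term exceeds $R'$ and is $\zeta$ or some $U_i$. This contribution is bounded by (D) and (11).
- The largest term exceeds $R'$ and is $X_1$. Then the step is rare. By (D) the contribution is at most $\eta\|\nu_X\|_s$, where $\eta=C\,\mathbb E[(N+3)^2;\text{rare}]$.

Now fix $n$ and $R$, and let $\delta\to0$ and $R'\to\infty$. Each map in $\mathcal L$ becomes uniformly close to $M$ on its allowed domain, together with its derivative. Allowed orbits of length $n$ therefore follow orbits of $M$, and eventually have derivative at least $\frac12\|M^n\|^{-2}$. Moreover, two moderate steps $j$ steps apart eventually require $M^j(\infty)=\infty$.

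If $\infty$ is not periodic under $M$, at most one step is moderate. Since $\|M^n\|\le Cn\kappa^n$,

$$\|\mathcal L^n\|\le 2\,(Cn\kappa^n)^{2s}\,(n+1)\,e^{-c(n-1)}.$$

If $\infty$ has period $q$, then $q\ge2$ and $M$ is elliptic. The moderate steps lie in one residue class modulo $q$, so $\|\mathcal L^n\|\le Cq\,e^{-c(n-1)/2}$.

Both bounds tend to zero with $n$, because $s<a$ means $\kappa^{2s}<e^c$. Choose $n$ so that the relevant bound is at most $1/2$. Next choose $R$ so that eventually $\eta\,nC_0^n\le1/4$. This choice does not depend on $\delta$, since $\zeta\to E_0$ in probability. Finally choose $\delta$ and $R'$. The identity $\nu_X=\mathcal L^n\nu_X+\sum_{j<n}\mathcal L^j\beta$ gives $\|\nu_X\|_s\le\frac34\|\nu_X\|_s+C$.

For $W$, use (D) and (11) when the largest term exceeds $R_0$. Otherwise $|W|\le(N+3)R_0$, and the bound on $|\nu_W|_s$ applies. So $\|\nu_W\|_s$ and $\|\nu_U\|_s$ are bounded too. ∎

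If $a>1/2$, Lemma 4 and (6) show that $W$ has a bounded density, which proves the upper bounds of Theorem 1. This covers the whole band $|E_0|\le2$, edges included. In Sects. 4.1 and 4.2 we may therefore assume $a\le1/2$.

## 4 Singularities

### 4.1 Propagation of Singularities

Now $M$ is hyperbolic. It has an attracting fixed point $x_+=-\operatorname{sgn}(E_0)/\kappa$ and a repelling one $x_-=1/x_+$. Define the *regularity* of $X$ at $x\in\bar{\mathbb R}$ by

$$r_X(x)=\sup\{s<1:\ \|\nu_X1_O\|_s\text{ is bounded for some neighbourhood }O\text{ of }x\},$$

and likewise for other variables. These functions are lower semicontinuous, and $r_X,r_U\ge a$ by Lemma 4.

Let $S$ be either $W$, or $B+X_1$ restricted to the event $N\ge1$. A *decomposition* of $y\in\mathbb R$ is a choice of $N<N_0$ and of values $y_j\in\bar{\mathbb R}$ for the terms of $S$ other than $\zeta$. We require that either all $y_j$ are finite and $E_0+\sum y_j=y$, or at least two of them are infinite. Its *cost* is the sum of the regularities $r_X(y_j)$ or $r_U(y_j)$ of its terms. There are always at least two terms.

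**Lemma 5.** *(a) If $s\le1$ and every decomposition of $y$ costs more than $s$, then the law of $S$ has bounded norm $|\cdot|_s$ near $y$. In particular, if $r_S(y)<1$, some decomposition of $y$ costs at most $r_S(y)$.*

*(b) Both $r_X(0)$ and $r_U(h(\infty))$ are at least $\min(r_X(\infty),r_U(\infty))$.*

*(c) For $x\ne0$ put $r_*(x)=r_S(-1/x)$, with $S=B+X_1$ on $N\ge1$. Then*

$$r_X(x)\ge\min\big(r_X(M^{-1}x),\,r_*(x)\big),\qquad r_X(x_-)\ge r_*(x_-).$$

*Proof.* (a) The parts with $N\ge N_0$, or with $|\zeta-E_0|>\delta$, have bounded density. For each $N<N_0$ the decompositions form a compact set. Each has a product neighbourhood on which (6) gives the bound: choose exponents below the regularities of its terms, with sum $s$. Take a finite subcover. Every limit of finite tuples with $E_0+\sum y_j\to y$ is a decomposition. So outside the cover $|E_0+\sum y_j-y|>2\delta$ for some $\delta>0$. This proves the bound on $(y-\delta,y+\delta)$. The last assertion follows because the cost is lower semicontinuous and so attains its minimum.

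(b) We must bound the laws of $B+X_1$ and $W$ near $\infty$. For $s$ below the stated minimum, choose $R'\ge R_0$ such that $\nu_X$ and $\nu_U$ have bounded norm $\|\cdot\|_s$ on $|x|>R'$. If the largest term exceeds $R'$, use (D). Otherwise the sum is at most $(N+3)R'$ in modulus. Close enough to $\infty$ this forces $N\ge N_0$, so the density is bounded and the contribution is at most $C\,\mathbb E(N+3)^2$.

(c) Let $O$ be an arc whose closure avoids $0$. The part of $\nu_X1_O$ with $N=0$ and $|\zeta-E_0|>\delta$ has bounded norm. The part with $N\ge1$ is controlled by $r_*$. The bare part comes from the sets $M_b^{-1}O$ with $|b-E_0|\le\delta$. Taking $O$ and $\delta$ small gives the first inequality.

Around $x_-$ we can arrange $M_b^{-1}O\subset O$ and $M_b^\sharp\ge1$ on $O$. For $s<r_*(x_-)$ this gives $\|\nu_X1_O\|_s\le e^{-c}\|\nu_X1_O\|_s+C$, and the second inequality follows. ∎

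### 4.2 From Singularities to Bound States

Take an edge $(v',v)$ of a motif, and consider the branch at $v$ pointing away from $v'$. Let $\psi$ be a square-summable function on this branch and on $v'$. Suppose that it solves $H\psi=E_0\psi$ at every vertex of the branch, and that $(\psi(v'),\psi(v))\ne(0,0)$. We say that $\psi$ *realises* the value

$$x=-\frac{\psi(v)}{\psi(v')}\ \text{ of }X,\qquad\text{or}\qquad u=\tau J-J\frac{\psi(v)}{\psi(v')}\ \text{ of }U,$$

according as the edge is a ring edge or a short-cut. At a vertex where $\psi\ne0$, the eigenvalue equation says that $E_0$ and the values of all adjacent branches add up to zero.

Realisations can be glued at a new vertex $v$ in three ways, and the numbers of active rays add.

**(G1)** If all the branches have finite values $y_j$, scale them so that $\psi(v)=1$, and let $y=E_0+\sum y_j$. With one ring branch, this realises the value $-1/y$ of $X$. With two, it realises the value $h(y)$ of $U$, and gives an eigenfunction if $y=0$.

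**(G2)** Given one branch of value $\infty$, we have $\psi(v)=0$. Fill missing ring edges with rays on which $\psi=0$, and let the equation at $v$ determine $\psi(v')\neq0$. This realises the value $0$ of $X$, or the value $h(\infty)$ of $U$.

**(G3)** Given two branches of value $\infty$, scale them so that their contributions at $v$ cancel, and fill missing ring edges in the same way. This gives an eigenfunction.

In particular, if a value $x$ of $X$ is realised, then so is $Mx$, with the same number of active rays.

**Lemma 6.** *Let $r<\min(1,\alpha-a)$. Every value of $X$ or $U$ of regularity at most $r$ is realised with at most $r/a$ active rays.*

*Proof.* The claim is empty for $r<a$. Let $r\ge a$ and assume it for all $r'\le r-a$. In this proof "realised" means realised with at most $r/a$ active rays.

Consider a decomposition of cost at most $r$. Each term has regularity at most $r-a$, so its terms have realisations with at most $r/a$ active rays in total. Two infinite terms would give $\alpha\le r$ by (G3). So all terms are finite and (G1) applies. By Lemma 5(a), the following values are realised:

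- every $u\ne h(\infty)$ with $r_U(u)\le r$;
- every $x\ne0$ with $r_*(x)\le r$.

The value $x_-$ is not realised. Otherwise we could continue $\psi$ through $v'$ as a decaying ray, and the resulting eigenfunction would give $\alpha\le r+a$. Hence $r_X(x_-)\ge r_*(x_-)>r$.

The value $x_+$ is realised by a single ray. Let $x\ne x_+$ and $r_X(x)\le r$. Since $M^{-j}x\to x_-$, lower semicontinuity gives a last $j$ with $r_X(M^{-j}x)\le r$. By Lemma 5(c), either $r_*(M^{-j}x)\le r$ or $M^{-j}x=0$. In the first case $x$ is realised.

The second case cannot occur for $x=\infty$, since $M(\infty)=0$ and $\infty$ is not periodic. Also $\infty\ne h(\infty)$. So the lemma holds at the value $\infty$ of both $X$ and $U$. By Lemma 5(b) and (G2), it then holds at the value $0$ of $X$ and the value $h(\infty)$ of $U$. This also settles the second case. ∎

*Proof of the upper bounds in Theorem 1.* Suppose a decomposition of $0$ for $W$ has cost $r\le1$ with $r<\alpha$. Each term has regularity at most $r-a$, so Lemma 6 applies to it. Then (G1) or (G3) gives an eigenfunction with at most $r/a$ active rays, contradicting (1).

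Thus every decomposition of $0$ costs more than $s$, where $s=1$ if $\alpha>1$, and $s<\alpha$ is arbitrary otherwise. Lemma 5(a) and Hölder's inequality give $\Pr(|W|\le\varepsilon)\le C\varepsilon^s$. Now apply (4). ∎

### 4.3 The Lower Bound

Let $z=E_0+i\varepsilon$ with $\alpha(E_0)\le1$ and $\varepsilon$ small. There is $\delta>0$ with $\Pr(|\mathsf X-x_-|>\delta)\ge\delta$ for all such $\varepsilon$. Otherwise $\nu_X$ would tend to a point mass along some sequence, contradicting Lemma 2.

The fixed points of $M_z$ are $x_\pm(z)=x_\pm+O(\varepsilon)$. The map $M_z$ multiplies $(x-x_+(z))/(x-x_-(z))$ by $x_+(z)^2$. Prefix $\lceil\ln(1/\varepsilon)/(2\ln\kappa)\rceil$ sites without short-cuts to a branch with $|\mathsf X-x_-|>\delta$. This shows that

$$\Pr(|\mathsf X-x_+|\le C\varepsilon)\ge C^{-1}\varepsilon^{a}.\tag{12}$$

Take an eigenfunction $\psi$ with $\ell(E_0)$ active rays, and a vertex $o$ with $\psi(o)\ne0$. Let $T$ be a finite subtree of its motif containing $o$ and all short-cuts. Let the $j$-th ray leave $T$ at $v_j$, so that $\psi(v_j)=0$ if the ray is inactive.

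With positive probability the random tree contains $T$ at its root, with no further short-cuts at vertices of $T$. Its resolvent restricted to $T$ is then $\mathcal B^{-1}$, where

$$\mathcal B=H|_T-z-\sum_j\mathsf X_j\,\delta_{v_j}\delta_{v_j}^T$$

with independent $\mathsf X_j$. Replacing $z$ by $E_0$ and each $\mathsf X_j$ by $x_+$ gives a matrix that annihilates $\psi|_T$. So by (12), $\|\mathcal B\psi|_T\|\le C\varepsilon$ with probability at least $C^{-1}\varepsilon^\alpha$.

The matrix $\mathcal B$ is symmetric, so $\psi(o)=(\mathcal B^{-1}\delta_o)^T\mathcal B\psi|_T$. On the event just described this forces $\|\mathcal B^{-1}\delta_o\|\ge1/(C\varepsilon)$. Since $-\operatorname{Im}\mathcal B\ge\varepsilon$,

$$\operatorname{Im}(\mathcal B^{-1})_{oo}\ge\varepsilon\|\mathcal B^{-1}\delta_o\|^2\ge\frac1{C^2\varepsilon}.$$

Taking expectations gives the lower bound in (ii).

Put $m(r)=\mu([E_0-r,E_0+r])$. The upper bound gives $m(r)\le Cr^s$ for every $s<\alpha$. Summing over dyadic intervals, we then get $C^{-1}\varepsilon^\alpha\le m(r)+C\varepsilon^2r^{s-2}$. Take $\varepsilon=r^{1+\theta}$ and $s>\alpha-\theta$, and let $\theta\to0$. This gives $m(r)=r^{\alpha+o(1)}$.

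Finally, $\mu$ has a bounded density near every point outside the countable set $\{\alpha\le1\}$, and it has no atom in that set. This proves (iii) and completes the proof of Theorem 1. ∎

## 5 Results

### 5.1 The Threshold

To find the smallest exponent we must bound the energy of a bound state in terms of its number of active rays.

**Lemma 7.** *An eigenfunction on a motif with $|E|>2$ and $\ell$ active rays has $\ell\ge4$, and*

$$\sqrt{E^2-4}\le J\sqrt{\ell/2-1}\quad(\tau=0),\qquad\quad \sqrt{E^2-4}\le J\ell/2\quad(\tau=1).$$

*Proof.* Every branch adjacent to a vertex $v$ of the support contains an active ray. Otherwise, take the support vertex farthest from $v$ in that direction, possibly $v$ itself. The eigenvalue equation fails at a neighbour beyond it.

Every component of the support meets a short-cut, since an interval of $\mathbb Z$ has no eigenvalue with $|E|>2$. Fix one component. Suppose $k$ short-cuts have both ends in it and $m$ have exactly one, so that $k+m\ge1$.

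The component consists of $k+1$ intervals, whose ends lead to $2k+2$ distinct active rays. Beyond each of the $m$ short-cuts lies another component. That component has a vertex of degree at least three, and so supplies two further active rays. Thus $\ell\ge2(k+m+1)\ge4$.

On each interval, $\psi$ is obtained by applying the Dirichlet resolvent to the short-cut terms. By the Neumann series, the entries of this resolvent are at most $1/\sqrt{E^2-4}$ in modulus.

For $\tau=0$, the maxima $f_I$ of $|\psi|$ on the intervals satisfy $\sqrt{E^2-4}\,f_I\le J\sum_{I'\sim I}f_{I'}$. A tree with $k$ edges has spectral radius at most $\sqrt k$. Hence $\sqrt{E^2-4}\le J\sqrt k$.

For $\tau=1$, take among the $k+m$ short-cuts one across which the difference of $\psi$ is largest in modulus. This difference is non-zero. The intervals meeting this short-cut contain at most $k+m+1$ short-cut ends. Hence $\sqrt{E^2-4}\le J(k+m+1)$. ∎

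Both bounds are attained by the star of $k$ short-cuts, with each of its $k+1$ vertices on its own line. On the star the eigenvalue equation reduces to

$$\operatorname{sgn}(E)\sqrt{E^2-4}\;\psi=J(A_{\rm sc}-\tau D_{\rm sc})\psi.$$

The star has adjacency eigenvalues $\pm\sqrt k$, and $A_{\rm sc}-D_{\rm sc}$ has the eigenvalue $-(k+1)$. By Lemma 7, $\ell(E)=2k+2$ exactly at the corresponding energies.

**Theorem 2.** *Let $\hat J=J/2$ for the adjacency matrix and $\hat J=J$ for the Laplacian. Then*

$$\min_E\alpha(E)=\frac{2c}{\operatorname{arsinh}\hat J}.$$

*The spectral density is locally bounded if $\hat J<\sinh2c$. If $\hat J>\sinh2c$, there is an energy with $\alpha<1$, near which the density is essentially unbounded. If $\hat J>\sinh3c$, there are infinitely many such energies.*

*Proof.* We have $\sqrt{E^2-4}=2\sinh\ln\kappa$ and $\sqrt{\ell/2-1}\le\ell/4$. In both cases Lemma 7 and concavity give

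$$\ln\kappa\le\operatorname{arsinh}(\hat J\ell/4)\le\frac\ell4\operatorname{arsinh}\hat J .$$

Equality holds for a single short-cut. This gives the minimum, and Theorem 1 gives the next two statements.

Now attach two short-cuts at distance $j$ on one line. Eliminating the two side lines leaves a line with two equal point potentials. It has a bound state at the solution of

$$E^2-4=J^2(1+\kappa^{-j})\quad(\tau=0),\qquad\quad \sqrt{E^2-4}=J(2+\kappa^{-j}),\ E<0\quad(\tau=1).$$

These energies are distinct, have $\ell\le6$, and converge to the energy of a single short-cut as $j\to\infty$. Their exponents therefore have upper limit at most $3c/\operatorname{arsinh}\hat J$. ∎

### 5.2 Adjacency Matrices

The stars give the energies and exponents

$$E_k=\pm\sqrt{4+kJ^2},\qquad\alpha_k=\frac{(k+1)\,c}{\operatorname{arsinh}(J\sqrt k/2)}.$$

For $k=J=1$ these are the peak positions $\pm\sqrt5$ reported in [3].

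The computations of [4] use $c=1/2$, for which the threshold is $J=2\sinh1\simeq2.35$. All four densities in Fig. 2 of [4] have $J\le2$, and so are locally bounded. Fig. 3 there has $J=5>2\sinh\frac32\simeq4.26$. That density diverges at infinitely many energies, which accumulate at $\pm\sqrt{29}$. Its first star exponents are as follows.

| $k$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $E_k$ | ±5.385 | ±7.348 | ±8.888 | ±10.198 |
| $\alpha_k$ | 0.607 | 0.759 | 0.921 | 1.081 |

The first three peaks grow without bound as the regulariser is reduced, the first roughly like $\varepsilon^{-0.39}$. Near the fourth energy the density is bounded.

### 5.3 Graph Laplacians

In terms of the Laplacian eigenvalue $\lambda=E-2$, the stars give

$$\lambda_k=-2-\sqrt{4+(k+1)^2J^2},\qquad\alpha_k=\frac{(k+1)\,c}{\operatorname{arsinh}\big((k+1)J/2\big)}.$$

At $c=1/2$ the threshold is $J=\sinh1\simeq1.18$. For $J=5$, as in Fig. 4 of [4], we obtain the following values.

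| $k$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\lambda_k$ | −12.198 | −17.133 | −22.100 | −27.080 |
| $\alpha_k$ | 0.432 | 0.553 | 0.667 | 0.776 |

The exponents stay below one up to $k=6$. The fine structure that Kühn and van Mourik confirmed for $\lambda<-20$ thus contains true divergences of the limiting density.

## 6 Conclusions

For a ring with Poissonian short-cuts of fixed strength, the limiting spectral measure has a density for all $c,J>0$, although the disorder is purely discrete. Any positive density of short-cuts removes the van Hove divergences. Divergences return outside the band once $J$ exceeds an explicit threshold. The power-law divergences sit exactly at the bound-state energies with $\alpha<1$, and their exponents are fixed by counting active rays.

At $\alpha=1$, which includes the threshold itself, we have shown only that $\rho_\varepsilon$ grows more slowly than any power of $1/\varepsilon$. We expect a logarithmic divergence there. We also expect energies with $1<\alpha<\infty$ to carry cusps or singularities in higher derivatives, which our norms do not detect. Finally, all our results concern the averaged spectral measure, and do not decide which states are localised.
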